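# Exchangeability and Straight-Through Training in Quantized and Pruned MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with binary or masked weights are trained by pretending that rounding has derivative one. We justify this straight-through rule for wide MLPs of any fixed depth, with deterministic rounding. We write the trained weights in the form of an exchangeable array and show that the variable attached to each connection can be averaged out in operator norm. At width $n$, BinaryConnect and edge-popup then follow real-valued SGD or Adam to within $n^{-1/4+o(1)}$ for any fixed number of steps, including when features are learned. In a lazy scaling, both fit the training set at polynomial width. We also find the fraction of the trained update that a lottery ticket's mask stores.

## 1 Introduction

The straight-through rule (Bengio et al., 2013) is the standard way to train discrete weights. It evaluates the gradient at rounded weights and applies it to real-valued latent ones. BinaryConnect (Courbariaux et al., 2015) uses it to learn signs. Edge-popup (Ramanujan et al., 2020) uses it to find accurate subnetworks of networks whose weights stay random. Why either works in a deep network has been an open problem, since the true derivative of the loss in the latent weights is zero almost everywhere.

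The closest results known to us are the following. Li et al. (2017) prove convergence on convex losses up to an error proportional to the quantization step, and Bai et al. (2019) show that BinaryConnect can fail to converge. Finer analyses treat linear regression (Ichikawa et al., 2025), two-layer networks (Daliri et al., 2024; Jeong et al., 2025), or random rounding (Zhang et al., 2022). For pruning, Malach et al. (2020) and Pensia et al. (2020) prove that good subnetworks exist. They leave open whether a practical algorithm can be proved to find them.

We start from an idea of Tsuchida, Roosta and Gallagher (2018). Trained weights are not IID, but they remain exchangeable under any update rule that commutes with relabeling the neurons. They can therefore be split into a conditional mean and a fluctuation, with little knowledge of the optimizer. We apply this split to the weights that rounding has changed. The conditional mean is a real-valued update, and the fluctuation is negligible (Theorem 3). This gives an equivalence with real-valued training (Theorem 7), global convergence (Theorem 8), and a formula for lottery tickets (Theorem 9).

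## 2 Background

### 2.1 Notation

For $u,v\in\mathbb R^n$, put $\langle u,v\rangle_n=u^\top v/n$ and $\|v\|_n=\|v\|/\sqrt n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The largest absolute entry is $\|\cdot\|_\infty$, the entrywise product is $\odot$, and $J$ is the all-ones matrix.

Throughout, $n$ is large and the constants $c,C$ do not depend on it. An event is *overwhelming* if it fails with probability $O(n^{-k})$ for every $k$. We write $X\prec Y$ if $|X|\le n^\epsilon Y$ is overwhelming for every $\epsilon>0$.

We use standard scalar concentration and net bounds (Vershynin, 2018). We also use the matrix Bernstein inequality (Tropp, 2012). If the $n\times n$ matrices $Z_i$ are independent and centered, $\|Z_i\|\le R$, and both $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $V$, then
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le 2n\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big).$$

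### 2.2 Exchangeability

An array is *row and column exchangeable* (RCE) if permuting its rows and its columns preserves its law. An infinite RCE array has the law of $\big(\phi(A,\mathsf B_i,\mathsf C_j,D_{ij})\big)_{ij}$ for a measurable $\phi$ and independent uniform arguments (Aldous, 1981). We call these arguments the global, row, column and cell variables. We do not invoke the infinite theorem. Instead, §3 builds a representation of this form at finite width.

### 2.3 MLPs and update rules

Inputs have unit norm and labels lie in $[-1,1]$. For a fixed depth $L\ge2$, let
$$z^{(1)}=Ux,\qquad h^{(l)}=\sigma(z^{(l)}),\qquad z^{(l)}=W^{(l)}h^{(l-1)},\qquad f(x)=\gamma^{-1}\langle a,h^{(L)}\rangle_n .$$
The matrix $U$ has IID standard Gaussian entries and $a$ has IID uniform signs. Both are frozen, so all learning is done by the $n\times n$ matrices $W^{(2)},\dots,W^{(L)}$. We assume that $\sigma$ and $\sigma'$ are Lipschitz, as for tanh, GELU and SiLU. The loss derivative $\ell'(\cdot,y)$ is Lipschitz and bounded at $0$, uniformly in $y$.

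The backward pass is
$$g^{(L)}=a,\qquad \delta^{(l)}=\sigma'(z^{(l)})\odot g^{(l)},\qquad g^{(l-1)}=W^{(l)\top}\delta^{(l)}.$$
Step $t$ uses a batch of $M$ examples, chosen independently of the initialization. Dropping the layer index, its gradient multiplied by $\gamma^2n$ is
$$G_t=\sum_{k=1}^M\alpha_{tk}h_{tk}^\top,\qquad \alpha_{tk}=\frac\gamma M\,\ell'\big(f_t(x_{tk}),y_{tk}\big)\,\delta_{tk}. \tag{1}$$
Here $h_{tk}$ is the layer's input and $\delta_{tk}$ its backward signal.

An *entrywise rule* accumulates these gradients into a matrix with entries $\Theta_{t,ij}=F_t(G_{0,ij},\dots,G_{t-1,ij})$, where $\Theta_0=0$, $F_t$ is Lipschitz and $F_t(0)=0$. SGD, momentum, and Adam or RMSprop with $\varepsilon>0$ are examples. The choice $\gamma=1$ is the feature-learning scaling (Yang and Hu, 2021; Yang and Littwin, 2023). Small $\gamma$ gives lazy training (Chizat et al., 2019).

### 2.4 Straight-through training

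Each connection receives an IID seed $D_{ij}$ at initialization. Both passes of step $t$ use the weights $W_t=W(\Theta_t)$, where
$$W(\Theta)_{ij}=n^{-1/2}q\big(D_{ij},\,n^{-1/2}\Theta_{ij}\big).$$
Rounding uses no further randomness.

**Hypothesis 1.** There are constants $\kappa,\Lambda>0$ such that, for all real $s,s'$:

1. $q(D,\cdot)$ is nondecreasing, with total increase at most $\Lambda$.
2. $\mathbb P\big(q(D,s)\ne q(D,s')\big)\le\Lambda|s-s'|$.
3. $\big|\mathbb E[q(D,s)-q(D,0)]-\kappa s\big|\le\Lambda s^2$.
4. $q(D,0)$ is centered and subgaussian, with positive variance.

We assume this throughout. The last condition makes $\|W_0\|\le C$ overwhelming, and it is not used in §3.

In the following examples, $p$ is a bounded density that is positive and Lipschitz near the thresholds.

- **BinaryConnect.** The initial latent weight $D$ has symmetric density $p$, and $q(D,s)=\operatorname{sign}(D+s)$. Then $\kappa=2p(0)$. Any nonconstant odd nondecreasing step function with finitely many jumps may replace the sign.
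- **Edge-popup.** The seed is $D=(\chi,\nu)$, with $\chi$ a uniform sign and $\nu$ an independent score of density $p$. Here $q(D,s)=\chi\mathbf 1\{\nu+\chi s>\tau\}$ and $\kappa=p(\tau)$. Appendix B shows that Theorems 7 and 8 also hold when a fixed number of top scores is kept.

We compare $W(\Theta)$ with the real-valued layer
$$\widehat W(\Theta)=W_0+\kappa\Theta/n,\qquad\text{and put}\qquad E(\Theta)=W(\Theta)-\widehat W(\Theta).$$

## 3 Exchangeability in Quantized MLPs

### 3.1 Row, column and cell variables

Straight-through training commutes with relabeling the neurons, so the argument of Tsuchida et al. shows that $W_t$ is RCE. Equation (1) gives an explicit representation. Take $\mathsf B_i=(\alpha_{sk,i})_{s,k}$ and $\mathsf C_j=(h_{sk,j})_{s,k}$. Then $\Theta_{t,ij}$ is a function of $(\mathsf B_i,\mathsf C_j)$, and $W_{t,ij}$ is a function of $(\mathsf B_i,\mathsf C_j,D_{ij})$.

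The row and column variables depend on all the seeds, so we cannot condition on them and treat the cells as independent. However, there are only $2n$ of them, against $n^2$ cells. We will take a union bound over their values.

Say that a deterministic set of matrices has *complexity* $H$ if it is covered by $e^{Hn}$ balls of radius $1/n$ in $\|\cdot\|_\infty$. Let $\mathcal K(T,M)$ consist of all matrices $F_t(G_0,\dots,G_{t-1})+AJ$ with $t\le T$ and $|A|\le n$, where each $G_s$ is a sum of $M$ outer products of vectors in $[-n,n]^n$. The global variable $A$ is needed only in Appendix B.

Suppose that $T,M\le n$ and that each $F_t$ is $n$-Lipschitz in the maximum norm. Round the at most $2nTM+1$ parameters toward zero to multiples of $n^{-5}$. Each entry moves by at most $2n^{-2}+n^{-5}\le1/n$. At most $(T+1)(3n^6)^{2nTM+1}$ matrices result.

**Observation 2.** Under these conditions, $\mathcal K(T,M)$ has complexity $TM\log^3n$.

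### 3.2 Averaging out the cell variables

The seeds play the role that dither plays in quantized compressed sensing (Xu and Jacques, 2020; Dirksen and Mendelson, 2021). We need an operator norm bound when very few cells change, and use the light and heavy pairs of Friedman, Kahn and Szemerédi (1989).

Let $N(s)$ be the matrix of indicators of $q(D_{ij},-s)\ne q(D_{ij},s)$. Its entries are IID with mean $\pi(s)\le2\Lambda s$. For $s\ge\log^2n/n$, the Chernoff and matrix Bernstein inequalities make the following event overwhelming:
$$\text{all row and column sums of }N(s)\text{ are at most }Cns,\qquad \|N(s)-\pi(s)J\|\le C\sqrt{ns}\,\log n. \tag{2}$$

Fix a class $\mathcal K$ of complexity $H\in[\log^3n,n]$ and a scale $\rho\ge n^{-1/2}\log^2n$. Consider $\Theta\in\mathcal K$ with $\|\Theta\|_\infty\le\rho$.

*Reduction to finitely many matrices.* Let $\Theta^\circ$ be the center of a covering ball that contains $\Theta$, and put $\Theta^\pm=\Theta^\circ\pm J/n$. Monotonicity of $q$ gives the entrywise inequalities
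$$0\le W(\Theta)-W(\Theta^-)\le W(\Theta^+)-W(\Theta^-).$$
The operator norm is monotone on matrices with nonnegative entries. Hence
$$\|E(\Theta)\|\le2\|E(\Theta^-)\|+\|E(\Theta^+)\|+4\kappa/n.$$
It suffices to treat $2e^{Hn}$ deterministic matrices whose entries are bounded by $2\rho$.

Fix one of them and call it $\Theta$. Put $s=2\rho/\sqrt n$, $N=N(s)$, $\pi=\pi(s)$ and $X=\sqrt n\,(W(\Theta)-W_0)$. The entries of $X$ are independent and satisfy $|X_{ij}|\le\Lambda N_{ij}$. By condition 3 of Hypothesis 1,
$$\|\mathbb EX/\sqrt n-\kappa\Theta/n\|\le\Lambda s^2\sqrt n=4\Lambda\rho^2/\sqrt n.$$

The norm $\|X-\mathbb EX\|$ is at most twice the maximum of $|\sum_{ij}u_iv_j(X_{ij}-\mathbb EX_{ij})|$ over $u,v$ in a $1/4$-net of at most $9^n$ unit vectors. Let $\bar u_i$ be $|u_i|$ rounded up to an integer power of two, with $\bar u_i=0$ if $u_i=0$. Put $\theta=\sqrt{s/(Hn)}$. Call a pair $(i,j)$ *heavy* if $\bar u_i|v_j|>\theta$, and *light* otherwise.

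*Light pairs.* Their terms are independent, centered and bounded by $2\Lambda\theta$, with total variance at most $Cs$. By Bernstein's inequality, for $C'\ge1$ their sum exceeds $C'\sqrt{Hns}$ in absolute value with probability at most $2e^{-cC'Hn}$. For large $C'$, this permits a union bound over all $2e^{Hn}81^n$ triples $(\Theta,u,v)$.

*Heavy pairs.* Their sum is at most
$$2\Lambda\pi\sum_{\rm heavy}|u_iv_j|+\Lambda\sum_{\rm heavy}|u_iv_j|(N_{ij}-\pi)$$
in absolute value. A heavy pair has $|u_iv_j|>\theta/2$, and $\sum_{ij}u_i^2v_j^2=1$. So the first term is at most $4\Lambda\pi/\theta\le C\sqrt{Hns}$.

For the second term, group the rows by the value of $\bar u_i$. Since $\theta\ge n^{-3/2}$, only $O(\log n)$ groups contain heavy pairs. Within each group $I$, the heavy pairs form a rectangle. On the event (2), the second term is therefore at most
$$\Lambda\|N-\pi J\|\sum_I\|u_I\|\le C\sqrt{ns}\,\log^{3/2}n\le C\sqrt{Hns}.$$
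This step needs no union bound, because $N$ does not depend on $(\Theta,u,v)$. Dividing by $\sqrt n$ proves the following.

**Theorem 3.** Let $\mathcal K$ have complexity $H\in[\log^3n,n]$, and let $\rho\ge n^{-1/2}\log^2n$. With overwhelming probability, every $\Theta\in\mathcal K$ with $\|\Theta\|_\infty\le\rho$ satisfies
$$\|W(\Theta)-W_0-\kappa\Theta/n\|\le C\Psi,\qquad \Psi=\sqrt{H\rho/\sqrt n}+\rho^2/\sqrt n .$$

The argument uses nothing about the rest of the network. Taking $\rho=T$ gives the next statement. Its bound on the steps holds for entrywise clipped SGD, and for Adam with $\beta_1^2<\beta_2$, at a small constant step size.

**Corollary 4.** Let the layer belong to any architecture. Suppose that its gradients are sums of $M$ outer products of vectors in $[-n,n]^n$, that each $F_t$ is $n$-Lipschitz, and that $\|\Theta_{t+1}-\Theta_t\|_\infty\le1$. If $T\sqrt M\le n^{1/4}$, then
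$$\max_{t\le T}\|W_t-\widehat W(\Theta_t)\|\prec T\sqrt M\,n^{-1/4}.$$

For BinaryConnect with $\rho=1$, Theorem 3 is sharp in two ways, up to logarithms.

- The rate $n^{-1/4}$ cannot be improved. The matrix $\Theta=J$ flips order $n^{3/2}$ signs, so $\|E(J)\|\ge\|E(J)\|_F/\sqrt n\ge cn^{-1/4}$.
- The range $H=o(\sqrt n)$ cannot be enlarged. Let $\Theta$ be the indicator matrix of those flips. It lies in the class of $0$–$1$ matrices with $O(n^{3/2})$ ones, which has complexity $O(\sqrt n\log n)$. Since $W(\Theta)=W(J)$ and $\|\Theta\|/n\to0$, we get $\|E(\Theta)\|\to\kappa$.

### 3.3 Rows and columns with large updates

Unclipped SGD may produce a few large entries, so we extend the theorem. Keep $\mathcal K,H,\rho$ as above. Suppose that $\Theta\in\mathcal K$ and that some $b,b'\in[1,\infty)^n$ satisfy
$$|\Theta_{ij}|\le\rho\,b_ib'_j,\qquad \max\big(\|b\,\mathbf 1_{b>2}\|_n,\ \|b'\mathbf 1_{b'>2}\|_n\big)\le e\le1. \tag{3}$$
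Call a row *good* if $b_i\le2$, and give it level $\beta=2$. The other rows have levels $\beta=4,8,\dots$, defined by $\beta/2<b_i\le\beta$. Do the same for columns. There are $O(\log n)$ levels. Level $\beta$ has at most $4n/\beta^2$ members, and at most $4e^2n/\beta^2$ if $\beta>2$.

On the block $I\times I'$ with levels $\beta,\beta'$, we have $|W(\Theta)-W_0|\le\Lambda N(s)/\sqrt n$ entrywise, where $s=\rho\beta\beta'/\sqrt n$. Assume (2) for these $O(\log n)$ deterministic values of $s$. The block of $N(s)$ has norm at most $\sqrt{|I||I'|}$. Its norm is also at most $Cs\sqrt{|I||I'|}+C\sqrt{ns}\log n$. So the block of $W(\Theta)-W_0$ has norm at most
$$C\rho+C\log n\cdot\min\big(\sqrt s,\ \sqrt{|I||I'|/n}\big).$$

There are three cases.

- If both levels equal $2$, then $\sqrt s\le2\rho$.
- If exactly one exceeds $2$, that level is at most $2e\sqrt n$. Thus $\sqrt s\le2\sqrt{\rho e}\le2\max(\rho,\rho^{1/3}e^{2/3})$.
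- If both exceed $2$, the minimum is at most $s^{1/3}(|I||I'|/n)^{1/6}\le(4\rho e^2)^{1/3}$.

Assembling the blocks costs another factor $O(\log n)$. Also $\|\Theta\|/n\le\rho\|b\|_n\|b'\|_n\le9\rho$. Thus
$$\|W(\Theta)-W_0\|+\|E(\Theta)\|\le\omega:=C\log^2n\,\big(\rho+\rho^{1/3}e^{2/3}\big). \tag{4}$$

Now let $\|v\|_\infty\le1$, and split $E(\Theta)v$ into three parts.

- The restriction of $v$ to bad columns has normalized norm at most $e$, so it contributes at most $e\omega$.
- On good rows and good columns, $\Theta$ equals its entrywise truncation at $4\rho$. Truncation preserves complexity, so Theorem 3 bounds this part by $C\Psi$.
- In a bad row $i$, the good columns contribute at most $C\rho b_i$, by the row sums in (2). This part has normalized norm at most $C\rho e\le Ce\omega$.

The transpose is treated in the same way.

**Proposition 5.** With overwhelming probability, every $\Theta\in\mathcal K$ that satisfies (3) obeys (4), and for all $v$,
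$$\|E(\Theta)v\|_n+\|E(\Theta)^\top v\|_n\le C(\Psi+e\omega)\|v\|_\infty. \tag{5}$$

## 4 Dynamics of Quantized MLPs

### 4.1 Equivalence with real-valued training

Let hats denote the network trained with the layers $\widehat W(\widehat\Theta_t)$, using its own gradients, the same batches and the same rule. This is ordinary training from the IID weights $W_0$, with the updates multiplied by $\kappa$.

Take $\gamma=1$, and let $T$, $M$ and the $F_t$ be independent of $n$. Fix a test input, and run both passes on it at every step. Appendix A proves the following.

**Proposition 6.** All forward and backward vectors of the real-valued network satisfy $\|\cdot\|_\infty\prec1$. Moreover, $|\hat f_t|\prec1$ and $\|\widehat\Theta_t\|_\infty\prec1$.

We compare the two networks by induction on $t$. Suppose that before step $t$, all corresponding vectors differ by $\prec n^{-1/4}$ in $\|\cdot\|_n$. By (1) and the Lipschitz property of $F_t$,
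$$\|\Theta_t-\widehat\Theta_t\|_F/n\prec n^{-1/4}. \tag{6}$$

Let $R_i$ and $S_j$ be the Euclidean norms of the row and column variables accumulated so far. By Cauchy–Schwarz, $|\Theta_{t,ij}|\le CR_iS_j$. Fix a small $\epsilon>0$ and put $Q=n^\epsilon$. By Proposition 6, the event that all $\hat R_i,\hat S_j\le Q$ is overwhelming.

Take $b_i=\max(1,R_i/Q)$, $b'_j=\max(1,S_j/Q)$ and $\rho=CQ^2$. If $b_i>2$, then $R_i\le2|R_i-\hat R_i|$, and likewise for columns. So (3) holds with $e\prec n^{-1/4}$. The entries of the vectors in (1) are $\prec\sqrt n$, so $\Theta_t\in\mathcal K(T,M)$. Since $\epsilon$ is arbitrary, Proposition 5 and (6) give
$$\|W_t\|\prec1,\qquad \sup_{\|v\|_\infty\le1}\Big(\|(W_t-\widehat W_t)v\|_n+\|(W_t-\widehat W_t)^\top v\|_n\Big)\prec n^{-1/4}.$$

Now go up and then down the layers, using
$$\begin{aligned}
z-\hat z&=W(h-\hat h)+(W-\widehat W)\hat h,\\
\delta-\hat\delta&=\sigma'(z)\odot(g-\hat g)+(\sigma'(z)-\sigma'(\hat z))\odot\hat g,\\
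g-\hat g&=W^\top(\delta-\hat\delta)+(W-\widehat W)^\top\hat\delta .
\end{aligned}\tag{7}$$
The hatted vectors have entries $\prec1$, so each difference is $\prec n^{-1/4}$ in $\|\cdot\|_n$. The same follows for the outputs, and then for the $\alpha_{tk}$. This completes the induction.

**Theorem 7.** Let $\gamma=1$, and fix the depth, the batch size, the number of steps $T$ and the entrywise rule. For every unit input $x$, every $t\le T$ and every layer $l$,
$$|f_t(x)-\hat f_t(x)|+\|h_t^{(l)}(x)-\hat h_t^{(l)}(x)\|_n\prec n^{-1/4}.$$

In particular, edge-popup finds a subnetwork of a random network that matches both the predictions and the learned features of a trained dense network of the same width.

### 4.2 Global convergence

We now let $T$ and $M$ grow with $n$. Use full-batch gradient descent $\Theta_{t+1}=\Theta_t-\eta G_t$ on $M$ examples, with $\ell=(f-y)^2/2$ and $\gamma=n^{-1/6}$. The outline is that of lazy training (Chizat et al., 2019; Du et al., 2019), with Proposition 5 replacing differentiability in the trained parameters.

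Let $r_t\in\mathbb R^M$ be the vector of residuals $f_t(x_k)-y_k$. Let bars denote quantities computed with the weights $W_0$, and define the positive semidefinite matrix
$$K_{kk'}=\frac\kappa M\sum_{l=2}^L\langle\bar\delta^{(l)}_k,\bar\delta^{(l)}_{k'}\rangle_n\,\langle\bar h^{(l-1)}_k,\bar h^{(l-1)}_{k'}\rangle_n .$$
Put $\Delta=(T\sqrt M+T^2)\,n^{-1/6}$, and assume that $\Delta\le n^{-c_0}$ for a fixed $c_0>0$. Let $Q=n^\epsilon$, with $\epsilon$ small in terms of $c_0$. Exponents of $Q$ below are absolute constants.

The following bounds hold for all $M$ inputs with overwhelming probability:

- $\|W_0\|$, $\|\bar h\|_n$ and $\|\bar\delta\|_n$ are at most $C$.
- The entries of $\bar h,\bar g,\bar\delta$ are at most $Q$ in absolute value, by Proposition 6 applied to each input with no training.
- $|\bar f|\le Q/(\gamma\sqrt n)$, by Hoeffding's inequality in $a$.

In particular $\|K\|\le C$. Take $\eta\le1$ small enough that $\eta\|K\|\le1$.

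Suppose that every layer is within $w\le1$ of its $W_0$ in operator norm. The identities (7), with bars for hats, give $\|h-\bar h\|_n\le Cw$ and $\|\delta-\bar\delta\|_n\le CQw$. Integrating the gradient of $f$ along the segment from $W_0$ to $W$ gives
$$f=\bar f+\gamma^{-1}\sum_l\big\langle\bar\delta^{(l)},(W^{(l)}-W_0^{(l)})\bar h^{(l-1)}\big\rangle_n+O(Qw^2/\gamma). \tag{8}$$

Set $w=Q^8\gamma T$. We show by induction that $\|W_t-W_0\|\le w$ in every layer and that $\|r_t\|_M\le2$.

Assume both before step $t$. The numbers $p_{sk}=|r_{sk}|/(2TM)$, for $s<t$, sum to at most one. Put $R_i^2=\sum p_{sk}\delta_{sk,i}^2$ and $S_j^2=\sum p_{sk}h_{sk,j}^2$, so that $|\Theta_{t,ij}|\le2\gamma TR_iS_j$. The same expressions with barred vectors satisfy
$$\bar R_i,\bar S_j\le Q,\qquad \|R-\bar R\|_n+\|S-\bar S\|_n\le CQw.$$
Define $b,b'$ as in §4.1. Then (3) holds with $\rho=2Q^2\gamma T$ and $e=Qw\le1$. Also $\Theta_t\in\mathcal K(T,M)$. By (4),
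$$\|W_t-W_0\|\le\omega\le Q\big(\rho+\rho^{1/3}(Qw)^{2/3}\big)\le4Q^{23/3}\gamma T\le w.$$

By (5) with $H=TM\log^3n$,
$$\gamma^{-1}\|E(\Theta_t)\bar h\|_n\le Q^C\Big(T\sqrt{M/(\gamma\sqrt n)}+\gamma T^2\Big)=Q^C\Delta .$$
We may therefore replace $W_t-W_0$ by $\kappa\Theta_t/n$ in (8). Replacing the vectors $\delta_{sk},h_{sk}$ inside $\Theta_t$ by barred ones costs a further $O(TQw)$. Hence
$$r_t=-y-\eta K\sum_{s<t}r_s+\xi_t,\qquad\|\xi_t\|_\infty\le Q^C\Delta .$$
The same relation holds at all earlier steps. Its solution is
$$r_t=-(I-\eta K)^ty+\xi_t-\sum_{s<t}\eta K(I-\eta K)^{t-1-s}\xi_s .$$
Since $\|\eta K(I-\eta K)^j\|\le1/(j+1)$, the error terms total at most $Q^C\Delta(2+\log T)\le1$ in $\|\cdot\|_M$. So $\|r_t\|_M\le2$, which completes the induction.

Appendix C defines a deterministic number $\lambda$, the least eigenvalue of an infinite-width kernel matrix. It shows that $\lambda_{\min}(K)\ge\lambda-n^{-c}$ is overwhelming. It also shows that $\lambda>0$ if $\sigma$ is not affine and no two inputs are equal or opposite.

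**Theorem 8.** Let $\gamma=n^{-1/6}$, let $\eta$ be a small enough constant, and suppose that $\Delta=(T\sqrt M+T^2)n^{-1/6}\le n^{-c_0}$. Then
$$\max_{t\le T}\|r_t+(I-\eta K)^ty\|_M\prec\Delta .$$
Consequently, if $\lambda>0$ and $\zeta\in(0,1)$, straight-through training reaches root mean square error $\zeta$ in $\lceil2(\eta\lambda)^{-1}\log(2/\zeta)\rceil$ steps, with overwhelming probability. It suffices that the width exceed a polynomial in $M$, $1/\lambda$ and $1/\zeta$.

The weights still have one bit each in BinaryConnect. The error vanishes because the width grows.

## 5 Lottery Tickets

Frankle and Carbin (2019) train a dense network, remove its small weights, and reset the others to their initial values. Zhou et al. (2019) found that such a network beats chance before any retraining, and proposed that masking is itself a form of training. Theorem 3 makes this precise.

Train a real-valued network as in §4.1, with $W_0=D/\sqrt n$ and $\widehat W_T=W_0+\widehat\Theta_T/n$. Let the entries of $D$ be subgaussian, with a symmetric bounded density $p$ that is positive and Lipschitz near $\tau>0$. Define the mask $\Pi_t=\mathbf 1\{\sqrt n\,|\widehat W_t|>\tau\}$.

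Take $q(D,s)=D\,\mathbf 1\{|D+\tilde s|>\tau\}$, where $\tilde s$ is $s$ truncated to $[-\tau/2,\tau/2]$. For either sign of $D$, this is nondecreasing in $s$, with total increase at most $3\tau/2$. For $|s|\le\tau/2$,
$$\mathbb E[q(D,s)-q(D,0)]=\int_{\tau-s}^{\tau+s}u\,p(u)\,du=2\tau p(\tau)s+O(s^2).$$
So Hypothesis 1 holds with $\kappa=2\tau p(\tau)$.

By Proposition 6, $\|\widehat\Theta_T\|_\infty\prec1$. The truncation is therefore inactive, and Theorem 3 applies. By (2), $\Pi_T-\Pi_0$ has $\prec\sqrt n$ nonzero entries in each row and column.

Finally, let $W_0'$ be an independent copy of $W_0$. Condition on the masks and truncate the entries of $W_0'$ at $\log n/\sqrt n$. Matrix Bernstein then applies to $(\Pi_T-\Pi_0)\odot W_0'$ with $V\prec n^{-1/2}$.

**Theorem 9.** The masks $\Pi_T$ and $\Pi_0$ differ in a fraction $\prec n^{-1/2}$ of their entries, and
$$\big\|\Pi_T\odot W_0-\Pi_0\odot W_0-2\tau p(\tau)\,(\widehat W_T-W_0)\big\|\prec n^{-1/4}.$$
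After independent reinitialization, $\|\Pi_T\odot W_0'-\Pi_0\odot W_0'\|\prec n^{-1/4}$.

A ticket is thus a data-independent sparse matrix plus a fixed fraction of the trained update. For uniform initialization, this fraction equals the fraction of weights pruned. Reinitialization erases it.

## 6 Discussion and Conclusion

An optimizer chooses the row and column variables of a layer, while the initialization supplies its cell variables. In a wide layer, the optimizer has too few degrees of freedom to select which cells cross a threshold. The crossings then add up to a multiple of the intended update. This one mechanism accounts for BinaryConnect, edge-popup and the information in a lottery ticket's mask.

The results have limits. The changed weights are a vanishing fraction of the layer, whereas long practical runs change a constant fraction. Theorem 7 needs a fixed number of steps, and Theorem 8 needs a lazy scaling and a large polynomial width. Both use a smooth activation and frozen outer layers. Theorem 3 and Corollary 4 allow any activation, but we do not justify straight-through derivatives of quantized activations.

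## Supplementary Material

### A. A bound for the coordinates of the real-valued network

We prove Proposition 6 by a leave-one-out argument, of the kind used for message passing (Bao et al., 2023). A *deletion* sets one row or one column of one $W_0^{(l)}$ to zero and reruns the training. Primes denote the rerun.

The run computes a bounded number of vectors. We show, in the order of computation, that each satisfies
$$\|v\|_\infty\prec1,\qquad \|v-v'\|\prec1\quad\text{uniformly over deletions}.$$
These bounds imply $\|v'\|_\infty\prec1$. They hold for $a$ and for each $Ux$. There are three kinds of step.

*Coordinatewise operations.* Sums, entrywise products, $\sigma$ and $\sigma'$ preserve both bounds. So does multiplication by the loss derivative, because $|\hat f|\prec1$ and a deletion changes $\hat f$ by $\prec n^{-1/2}$.

*Multiplication by $\widehat\Theta_t/n$ or its transpose.* By (1), the entries of $\widehat\Theta_t$ and $\widehat\Theta_t'$ are $\prec1$, and $\|\widehat\Theta_t-\widehat\Theta_t'\|_F\prec\sqrt n$. Hence $\|\widehat\Theta_tv/n\|_\infty\prec1$, and
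$$\|\widehat\Theta_tv-\widehat\Theta_t'v'\|/n\le\|\widehat\Theta_t-\widehat\Theta_t'\|_F\|v\|/n+\|\widehat\Theta_t'\|_\infty\|v-v'\|\prec1.$$

*Multiplication by $V$, where $V$ is $W_0^{(l)}$ or its transpose.* Let $v^{[i]}$ come from the run that deletes the $i$th row $V_i$. It is independent of $V_i$, so $|V_i\cdot v^{[i]}|\prec1$. Therefore
$$|(Vv)_i|\le|V_i\cdot v^{[i]}|+\|V\|\,\|v-v^{[i]}\|\prec1.$$
For any deletion, $Vv-V'v'=V(v-v')+(V-V')v'$. The first term has norm $\prec1$. The second has norm $|V_i\cdot v^{[i]}|$ if row $i$ was deleted, and at most $\|V\||v'_j|$ if column $j$ was deleted. Otherwise it vanishes. This completes the induction. ∎

### B. Keeping the top scores

Let edge-popup keep the $k=\lfloor n^2\,\mathbb P(\nu>\tau)\rfloor$ largest scores in each layer. With everything but the initial scores fixed, $\Theta_t$ depends on them only through the masks, so it takes finitely many values. Ties therefore have probability zero.

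Let $W_0$ and $\kappa$ remain those of the fixed threshold $\tau$. We show that (4) and (5) hold for this layer when $\rho\le n^{1/4}$. These are the only properties of the quantized layer used in §4, including at step zero.

The mask corresponds to some threshold $\tau+A/\sqrt n$. Put $q_\pm=\mathbf 1\{\chi=\pm1\}\,q$. Each $q_\pm$ satisfies conditions 1–3 of Hypothesis 1 with slope $\kappa/2$. In the corresponding notation, the layer is $W_+(\Theta-AJ)+W_-(\Theta+AJ)$. The terms linear in $A$ cancel, so its error is
$$E_+(\Theta-AJ)+E_-(\Theta+AJ).$$
If $|A|\le C_1\rho$, we can apply Proposition 5 to both terms at scale $(1+C_1)\rho$. It remains to bound $A$.

By (2), the block with levels $\beta,\beta'$ in §3.3 contains at most
$$Cs|I||I'|+C\sqrt{ns|I||I'|}\,\log n\le C\rho n^{3/2}(\beta\beta')^{-1/2}$$
scores that cross $\tau$. Sum over the blocks, and apply Hoeffding's inequality to the initial count. The number of current scores above $\tau$ is then within $C_0\rho n^{3/2}$ of $k$.

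For $C_1\ge16$, consider the cells with $\sqrt n(\nu-\tau)\in(4\rho,(C_1-4)\rho]$. Their indicators are IID, with mean of order $C_1\rho/\sqrt n$. There are at least $3n/4$ good rows and $3n/4$ good columns. By matrix Bernstein, as in (2), the good block contains at least $(cC_1-C\sqrt{C_1})\rho n^{3/2}$ such cells. For large $C_1$, this exceeds $C_0\rho n^{3/2}$.

The current scores of these cells lie in $(\tau,\tau+C_1\rho/\sqrt n]$. So fewer than $k$ scores exceed $\tau+C_1\rho/\sqrt n$. In the same way, more than $k$ exceed $\tau-C_1\rho/\sqrt n$. Hence $|A|\le C_1\rho$. ∎

### C. The least eigenvalue of the kernel

Let $\varsigma^2=\operatorname{Var}q(D,0)$, and let $\Sigma^{(1)}$ be the Gram matrix of the inputs. With $Z^{(l)}\sim\mathcal N(0,\Sigma^{(l)})$, put $\Sigma^{(l+1)}=\varsigma^2\,\mathbb E[\sigma(Z^{(l)})\sigma(Z^{(l)})^\top]$. Define $\lambda$ as the least eigenvalue of
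$$K^\infty=\frac{\kappa}{\varsigma^2M}\,\Sigma^{(L)}\odot\mathbb E\big[\sigma'(Z^{(L)})\sigma'(Z^{(L)})^\top\big].$$

*Finite width.* Each layer contributes a positive semidefinite term to $K$, so it suffices to consider $l=L$. Since $a_i^2=1$, that term involves only the forward pass.

Fix two inputs and $\varphi\in\{\sigma,\sigma'\}$. Given the previous layer, $\langle\varphi(\bar z_k),\varphi(\bar z_{k'})\rangle_n$ is an average of IID subexponential variables. It is within $\prec n^{-1/2}$ of its conditional mean.

Convolve $\varphi$ with a Gaussian of width $u\le1$. This changes it by $O(u)$ and makes its first three derivatives $O(u^{-2})$. The entries of the previous layer are $\prec1$. So replacing the weights of a row by Gaussians one at a time changes the conditional mean by $\prec u+u^{-2}n^{-1/2}$. Take $u=n^{-1/6}$.

The resulting Gaussian expectation is $1/2$-Hölder in the $2\times2$ covariance, on bounded sets. By induction on the layer, all entries of the top-layer term are within $n^{-c}/M$ of those of $K^\infty$, with overwhelming probability and $c=c(L)>0$. Thus $\lambda_{\min}(K)\ge\lambda-n^{-c}$.

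*Positivity.* Suppose that no two inputs are equal or opposite. Then the entrywise powers of $\Sigma^{(1)}$ tend to the identity. A Lipschitz function that is not affine has infinitely many nonzero Hermite coefficients, so the Hermite expansion shows that $\Sigma^{(2)}$ is positive definite.

If $\Sigma^{(l)}$ is positive definite, then $Z^{(l)}$ has full support. The variables $\sigma(Z^{(l)}_k)$ are then linearly independent, so $\Sigma^{(l+1)}$ is positive definite. Finally, the entrywise product of a positive definite matrix and a positive semidefinite matrix with positive diagonal is positive definite. Hence $\lambda>0$. ∎
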